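# Inverse soft Actor-Critic: Softmax Actors Can Fail to Converge at Every Learning-Rate Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

IQ-Learn turns the min-max problem of imitation learning into an objective in one $Q$-function. Its actor-critic form was argued to converge whenever the actor takes enough steps. We study how far this guarantee extends for tabular softmax actors, with exact gradients and in continuous time.

We construct a one-state problem with a realizable expert. Without a reward regularizer, for **every** actor-to-critic learning-rate ratio $\eta$ and **every** temperature $\tau$, an open set of initializations gives unbounded $Q$-values and a policy that collapses onto rare actions infinitely often. With any of the standard smooth divergences, a bounded oscillation of the same kind exists whenever $C\le\eta\le e^{1/(C\tau)}$, where $C$ depends on the instance. The order $1/\tau$ of the exponent is sharp for bounded initializations, and for $\chi^2$ the constant lower end is also sharp in order.

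For these divergences, a natural-gradient actor converges at every ratio, in every finite MDP with a full-support expert.

## 1 Introduction

Dynamics-aware imitation is usually posed as a game between a reward and a policy [2], and such games are hard to train. Garg et al. [1] observed that, in terms of soft $Q$-functions, the best policy $\pi_Q$ has a closed form. Optimizing along the manifold $\{\pi=\pi_Q\}$ removes the adversary.

Their actor-critic algorithm replaces $\pi_Q$ by an explicit policy trained with soft actor-critic (SAC) gradient steps [3]. These steps always move toward the manifold. On that basis, Appendix C.2 of [1] argues that enough of them guarantee convergence, for any regularizer. It does not say how many are enough.

We show that moving toward the manifold is insufficient. A softmax actor is slow to revive an action that it has suppressed, so a rare action behaves like a bouncing ball. Our main observation is that two such balls can lock in phase and *both gain energy*. The objective is that of [1], and we choose only the expert's action probabilities.

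Our contributions are the following:

- Without a reward regularizer, we prove that no learning-rate ratio gives global convergence, even with one state.
- For the $\chi^2$, forward KL, reverse KL, Hellinger and Jensen–Shannon regularizers, we prove non-convergence up to ratios exponential in $1/\tau$, and give a converse.
- We prove the convergence guarantee for these regularizers, at every ratio, when the actor uses natural gradients.

**Table 1.** Behavior of the tabular flow. Failures occur on a one-state problem. Guarantees hold under the assumptions of the cited theorem.

| Actor | Regularizer | Ratio $\eta$ | Outcome | Theorem |
|---|---|---|---|---|
| SAC | none | any | can be unbounded | 3.1 |
| SAC | regular | $[C,e^{1/(C\tau)}]$ | can oscillate forever | 3.2 |
| SAC | regular | $\ge e^{C'/\tau}$ | converges from a given bounded set | 3.4 |
| SAC | $\chi^2$ | $\le\eta_1$ | converges | 3.4 |
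| Natural | regular | any | converges | 5.1 |

## 2 Background

**Preliminaries.** We consider a finite MDP with dynamics $P$, initial distribution $p_0$ and discount $\gamma\in(0,1)$. The normalized occupancy measure of $\pi$ is $\rho_\pi$. The expert occupancy $\rho_E$ is known exactly and has full support. For a temperature $\tau>0$, let

$$V^\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}[Q(s,a)-\tau\log\pi(a|s)],\qquad \mathcal T^\pi Q=Q-\gamma PV^\pi .$$

**The IQ-Learn objective.** For a concave function $\phi$, the objective of [1] is

$$\mathcal J(\pi,Q)=\mathbb E_{\rho_E}[\phi(\mathcal T^\pi Q)]-(1-\gamma)\mathbb E_{p_0}[V^\pi].$$

We write $\pi_Q\propto e^{Q/\tau}$, $\mathcal T^*Q=\mathcal T^{\pi_Q}Q$ and $\mathcal J^*(Q)=\mathcal J(\pi_Q,Q)$.

**Regularizers.** The choice $\phi(r)=r$ means no reward regularizer. We call $\phi$ *regular* if it is smooth on an interval $(r_-,\infty)$ with $r_-\ge-\infty$, satisfies $\phi''<0$, and has $r-\phi(r)\to\infty$ at both ends. This covers every divergence tabulated in Appendix B of [1] except total variation. For regular $\phi$, the function $\mathcal J^*$ has a unique maximizer $Q^*$ (Lemma C.1).

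Multiplying the divergence by $\alpha$ replaces $\phi$ by $\phi_\alpha(r)=\alpha\phi(r/\alpha)$. For $\chi^2$ this gives $r-r^2/(4\alpha)$.

**The actor-critic flow.** Let $Q$ be tabular and $\pi(\cdot|s)=\operatorname{softmax}z(s,\cdot)$. With exact gradients, small steps and $\eta=\alpha_\pi/\alpha_Q$, Algorithm 1 of [1] becomes

$$\dot Q=\nabla_Q\mathcal J(\pi,Q),\qquad \dot z(s,a)=\eta\,\mathcal D_t(s)\,\pi(a|s)\big[Q(s,a)-\tau\log\pi(a|s)-V^\pi(s)\big].\tag{1}$$

Here $\mathcal D_t$ is the replay distribution over states. Taking $k$ actor steps per critic step multiplies $\eta$ by $k$. The sums $\sum_a z(s,a)$ are conserved and do not affect the policy, so we set them to zero.

**Scaling.** If $(Q(t),z(t))$ solves (1) with parameters $(\phi,\tau,\eta)$, then

$$(\alpha Q(t/\alpha),\,z(t/\alpha))\ \text{ solves (1) with parameters }(\phi_\alpha,\ \alpha\tau,\ \eta/\alpha^2).\tag{2}$$

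## 3 Limits of the Inverse soft Actor-Critic Update

Let $\mathcal M_n$ have one state and $n+2$ actions: two rare actions $A,B$ and $n$ background actions. With $\epsilon=1/n$, the expert probabilities are

$$\mu_A=\epsilon,\qquad \mu_B=2\epsilon,\qquad \mu_i=\epsilon(1-3\epsilon)\quad(1\le i\le n).$$

There is only one state, so all replay distributions coincide. We say that a trajectory **collapses** if each of $\pi(A)$ and $\pi(B)$ exceeds $0.9$ at arbitrarily large times.

**Theorem 3.1.** *Let $\phi(r)=r$ and let $n$ exceed an absolute constant. For every $\gamma$, every $\tau>0$ and every $\eta>0$, there is a nonempty open set of initializations from which (1) on $\mathcal M_n$ collapses and $\max_{a,b}|Q_a-Q_b|$ is unbounded.*

In this case $\mathcal J^*(Q)=\tau\,\mathbb E_\mu\log\pi_Q$. The problem on the manifold is therefore just maximum likelihood for a categorical distribution.

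A regularizer limits the growth, but it need not stop the oscillation. To compare upper and lower bounds on the same initializations, define

$$\mathcal B_L=\{(Q,z):\ \mathcal J^*(Q)\ge-L,\ \|\tau z-Q\|\le L\}.$$

**Theorem 3.2.** *Fix a regular $\phi$ and $\gamma\in(0,1)$. For every sufficiently large $n$ there is a constant $C$ with the following properties on $\mathcal M_n$.*

1. *If $C\le\eta\le e^{1/(C\tau)}$, then (1) has a bounded collapsing trajectory that starts in $\mathcal B_C$.*
2. *If also $\eta\tau\ge C\log\eta$, then all trajectories from a nonempty open set are bounded and collapse. This remains true for the discrete algorithm with ratio $\eta$ and sufficiently small steps.*

By (2), the parameters $(\phi_\alpha,\tau,\eta)$ are equivalent to $(\phi,\tau/\alpha,\eta\alpha^2)$. These satisfy all the conditions of Theorem 3.2 once $\alpha$ is large, which gives:

**Corollary 3.3.** *Fix $\phi,\gamma,n$ as in Theorem 3.2. For every $\eta,\tau>0$ and all sufficiently large $\alpha$, the flow with regularizer $\phi_\alpha$ collapses from a nonempty open set.*

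Thus no ratio works for the whole $\chi^2$ family of [1], even on one fixed problem. For a fixed regularizer, the next result limits how far the interval in Theorem 3.2 can be extended.

**Theorem 3.4.** *Fix a finite MDP and a full-support expert. Suppose $\mathcal D_t(s)\ge d>0$ and $\tau\le1$.*

1. *For regular $\phi$ and any $L$, there is $C'$ independent of $\tau$ such that $\eta\ge e^{C'/\tau}$ implies $(\pi,Q)\to(\pi_{Q^*},Q^*)$ from every point of $\mathcal B_L$.*
2. *For a fixed $\chi^2$ regularizer and $p_0>0$, there is $\eta_1>0$ independent of $\tau$ such that $0<\eta\le\eta_1$ implies this convergence from every initialization.*

Consider $\chi^2$ on $\mathcal M_n$, with $L$ large and $\tau$ small. The ratio beyond which every trajectory from $\mathcal B_L$ converges is $e^{\Theta(1/\tau)}$. In the other safe regime the critic stays near its best response, as in classical adversarial training.

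Theorems 3.1 and 3.2 are proved in Appendix B, and Theorem 3.4 in Appendix C.

## 4 Approach

On $\mathcal M_n$, with $V=V^\pi$, the flow reads

$$\dot Q_a=\mu_a\phi'(Q_a-\gamma V)-M\pi_a,\qquad \dot z_a=\eta\pi_a(Q_a-\tau\log\pi_a-V),\tag{3}$$

where $M=1-\gamma+\gamma\sum_b\mu_b\phi'(Q_b-\gamma V)$.

After shifting $Q$ by a constant and applying (2), we may assume $\phi'(0)=1$ and $\phi''(0)=-c$. Here $c=1$ for regular $\phi$, and $c=0$ for $\phi(r)=r$. This normalization changes only the constant in Theorem 3.2.

### 4.1 A bouncing-ball limit

Call $(Q,z)$ *symmetric* if the background actions share a value $Q_0$ and a logit $z_0$. Each then has probability $\pi_0$. Throughout, $\{j,k\}=\{A,B\}$, $m_A=1$ and $m_B=2$. Define

$$q=Q/\epsilon,\qquad g_j=q_0-q_j,\qquad x_j=e^{-z_j}/R,\qquad R^{1+2\epsilon}=\eta\epsilon^2.$$

Since the logits sum to zero,

$$X_j:=x_j(x_Ax_B)^\epsilon=\frac{\pi_0}{\eta\epsilon^2\pi_j}.\tag{4}$$

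Let $f^0(q)$ be the velocity of $q=(q_0,q_A,q_B)$ in (3) when $\tau=0$ and $\pi$ is uniform on the background. Let $f^j(q)$ be this velocity when $\tau=0$ and $\pi_j=1$. The **limit system** alternates between two phases.

- **Flight.** While $x_A,x_B>0$, we have $\dot q=f^0(q)$ and $\dot x_j=g_j(x_Ax_B)^{-\epsilon}$.
- **Burst.** When $x_j$ reaches zero with $g_j<0$, both heights $x_A,x_B$ freeze. Then $\dot q=f^j(q)$ until the integral of $g_j$ over the burst returns to zero, at which point flight resumes.

At $\epsilon=0$ this describes two independent elastic balls, with heights $x_j$, velocities $g_j$ and gravities $m_j$.

### 4.2 Resonance

We observe the system when ball $A$ is at its apex, on the section $\Sigma=\{g_A=0,\ x_A,x_B>0\}$. We use coordinates $u=(\theta,\Delta,\ell,q_0)$, where

$$T_j=\frac2{m_j}\sqrt{g_j^2+2m_jX_j},\qquad \theta=\frac{g_B}{2T_A},\qquad \Delta=\log\frac{T_B}{T_A},\qquad \ell=\log T_A .$$

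Suppose $\epsilon=\Delta=0$ and $0<\theta<\frac12$. Then both balls have period $T=e^\ell$, and $B$ lands a time $\theta T$ after $A$. A *lap* runs from $\Sigma$ back to $\Sigma$ and contains one burst of each ball. Let $F$ be the lap map of the limit system.

**Lemma 4.1.** *Near $\{\epsilon=\Delta=0,\ 0<\theta<\frac12\}$, the map $F$ is smooth in $(u,\epsilon)$, and*

$$F(u)=(\theta+e^\Delta-1,\ \Delta,\ \ell,\ q_0)+\epsilon\,(\ast,\ \Gamma_B-\Gamma_A,\ \Gamma_A,\ \Gamma_0)+O(\epsilon^2),$$

*where $\ast$ is a smooth function whose value is not needed. On $\Delta=0$,*

$$\Gamma_A=G(\theta)-\kappa T,\qquad \Gamma_B=1-2\theta-G(\theta)-2\kappa T,\qquad \Gamma_0=-c(1-\gamma)^2Tq_0,$$

*with $\kappa=c(1+\gamma^2)/3$ and $G(\theta)=4[(1-\theta)\log(1-\theta)-\theta\log\theta]$.*

Without regularization, $\Gamma_A+\Gamma_B=1-2\theta>0$, so the interaction amplifies the pair. The phase at which the two balls grow equally turns out to be attracting.

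**Proposition 4.2.** *For all large $n$ the following hold.*

1. *If $c=1$, there is a nonempty compact $K\subset\Sigma$ with $F(K)\subset\operatorname{int}K$.*
2. *If $c=0$, there is a closed disc $K_0$ in the $(\theta,\Delta)$-plane such that, on $K=K_0\times\{\ell=q_0=0\}$, the map $F$ sends $(\theta,\Delta)$ into $\operatorname{int}K_0$ and strictly increases $\ell$.*

*In both cases $K$ can be chosen to shrink, as $n\to\infty$, to a point with $\Delta=0$ and $0<\theta<\frac1{10}$.*

### 4.3 Returning to the actor-critic flow

We now fix $n$ and $K$. Constants may depend on them, but not on $\eta$ or $\tau$.

**Lemma 4.3.** *Consider symmetric paths with $\sum_az_a=0$ that start in $K$ and satisfy (3) up to additive errors of at most $1/\eta$ per coordinate. As $\eta\to\infty$ and $\tau\log\eta\to0$, the following hold uniformly.*

1. *The path from $u$ completes a lap and ends at $F(u)+o(1)$. The duration is bounded above and below, and $q$ stays within $o(1)$ of the range of the limit lap.*
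2. *Both $\pi_A$ and $\pi_B$ reach $1-o(1)$ during the lap.*
3. *Over the lap, $\int\pi_0\,dt\ge1/C$ and $\int|\dot z_0|\,dt\le C\log\eta$.*

It remains to remove the symmetry assumption. For a general state, let $Q_0,z_0$ be the background averages. Define the *spread*

$$\mathrm{sp}=\max_{1\le i,i'\le n}\big(|Q_i-Q_{i'}|+|z_i-z_{i'}|\big).$$

**Lemma 4.4.** *There is a constant $N$ with the following property. Suppose $\eta\ge N$ and $\min(\eta\tau,1/\tau)\ge N\log\eta$. Take a solution of (3) whose averaged state starts in $K$, with $\mathrm{sp}(0)\le\eta^{-N}$. Then its averaged path satisfies the hypothesis of Lemma 4.3 for a whole lap, and its final spread is at most $\mathrm{sp}(0)/\eta$.*

The first two statements of this section are proved in Appendix A, and the last two in Appendix B.

## 5 Practical Algorithm

The slow revival of suppressed actions comes from the factor $\pi(a|s)$ in (1). A natural-gradient step on the same SAC loss removes it [14]:

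$$\dot Q=\nabla_Q\mathcal J(\pi,Q),\qquad \dot z=\eta\,(Q-\tau z).\tag{5}$$

The logits are now a moving average of $Q/\tau$, and we no longer center them.

**Theorem 5.1.** *Fix a finite MDP, a full-support expert, a regular $\phi$ and any $\eta,\tau>0$. If $\mathcal J(\pi,Q)$ and $\mathcal J^*(\tau z)$ are initially finite, then (5) converges to $(\pi_{Q^*},Q^*)$.*

The proof, in Appendix C, shows that the lag of this actor acts as momentum for $\mathcal J^*$.

The proof needs no saddle point, which matters because $(\pi_{Q^*},Q^*)$ need not be one for $\chi^2$. Take one state and a uniform expert, so that $\pi_{Q^*}$ is uniform and $\mathcal T^*Q^*=0$. For deterministic $\pi$,

$$\mathcal J(\pi,Q^*)-\mathcal J^*(Q^*)=\tau\log|\mathcal A|-\frac{(\gamma\tau\log|\mathcal A|)^2}{4\alpha},$$

which is negative when $|\mathcal A|$ is large.

## 6 Related Work

**$Q$-based imitation:** Al-Hafez et al. [4] modify the $\chi^2$ regularizer to stabilize IQ-Learn. Hoang et al. [5] note that a squared reward penalty can destroy the saddle-point structure. Xu et al. [6] show that IQ-Learn with linear $\phi$ essentially reduces to behavioral cloning. Those results concern the objective. Ours concern whether the actor-critic algorithm reaches its optimum.

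**Hidden convex-concave games:** Gradient descent-ascent can be recurrent in hidden bilinear games [7]. The closest positive result is by Flokas et al. [8]. They prove convergence from safe initializations when the hidden game is strictly convex or strictly concave, provided each output coordinate has its own parameters. The game in Theorem 3.1 is strictly convex in $\pi$, so their conclusion does not extend to a softmax layer at any ratio. Zeng et al. [9] prove linear convergence for softmax policies in entropy-regularized Markov games, under a condition on the initial gap.

**Timescale separation:** Mourrat [10] constructs a cycling flow under a two-sided Polyak–Łojasiewicz (PL) condition. Ha [11] uses a limit cycle to show that a ratio quadratic in the condition number is necessary for nonconvex-PL games. In both works the objective is built for the example. Here it is prescribed, and one instance serves all the stated ratios and temperatures. The proof of Theorem 3.4 follows the usual two-timescale Lyapunov pattern [12].

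**Softmax and natural gradients:** Slow escape from nearly deterministic softmax policies is well known for a fixed reward [13]. Natural gradients are an established remedy there [14] and in hidden games [15]. The energy used for Theorem 5.1 is that of the heavy ball with friction [16], with an extrapolated gradient as in [17].

## 7 Discussion and Outlook

The single objective of IQ-Learn does not by itself make its actor-critic implementation convergent. A softmax SAC actor can need a ratio exponential in $1/\tau$ to follow the optimal-policy manifold. Without regularization, no ratio gives global convergence.

These are worst-case results. We have not made $n$ or $C$ explicit, and we do not show failure from the zero initialization or at the default hyperparameters of [1]. Gaussian actors, neural critics, sampling noise and adaptive optimizers are outside our analysis. It would be interesting to know whether the same resonance occurs there.

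## Appendix A

### A.1 Proof for Lemma 4.1

We treat $\epsilon$ as a continuous parameter. Taylor expansion of (3) gives, during flight,

$$\dot q_0=-3\epsilon-\epsilon c(1-\gamma)^2q_0+O(\epsilon^2),\qquad \dot q_j=m_j-\epsilon cm_j(q_j-\gamma q_0)+O(\epsilon^2).\tag{6}$$

During a burst of $j$, let primes denote derivatives in the fast time $t/\epsilon$. Up to $O(\epsilon^2)$,

$$q_0'=\epsilon,\qquad q_k'=\epsilon m_k,\qquad q_j'=-1+\epsilon m_j+\epsilon c\gamma(q_0-\gamma q_j).\tag{7}$$

Both vector fields are smooth in $(q,\epsilon)$, including at $\epsilon=0$.

**Smoothness.** A burst is a transversal return to $\{h=0\}$ for the system (7) together with $h'=g_j$. It is therefore a smooth map. Flight is smooth away from the walls $x_j=0$.

Near a wall we have $g_j\ne0$ and $x_k>0$, so $x_j$ can serve as the independent variable:

$$\frac{dx_k}{dx_j}=\frac{g_k}{g_j},\qquad \frac{dq}{dx_j}=\frac{(x_jx_k)^\epsilon f^0(q)}{g_j}.\tag{8}$$

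Every derivative of the right side in $(q,x_k,\epsilon)$ is bounded by a constant times a power of $1+|\log x_j|$, which is integrable. The solution up to the wall is thus smooth in the data and in $\epsilon$.

**Order zero.** A lap lasts $T_A$. Over it, $g_B$ loses $2T_A$ in flight and gains $2T_B$ at its bounce. Hence $\theta$ increases by $e^\Delta-1$, and the other coordinates are unchanged.

**Order one.** Take $\Delta=0$ and let $E_j=g_j^2/2+m_jx_j$. Replacing $x_j$ by $X_j$ adds a smooth $O(\epsilon)$ function to $E_j$ on $\Sigma$. A lap moves the point by $O(\epsilon)$, so this does not alter the first-order increment of $E_j$.

We integrate the perturbation along the unperturbed orbit. Measure time from the bounce of $j$. Then $g_j=m_j(T/2-t)$, and its mean square is $2E_j/3$, where $2E_j=m_j^2T^2/4$. The other ball bounces at time $\theta_jT$, with $\theta_A=\theta$ and $\theta_B=1-\theta$.

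*Flight.* By (6), the first-order part of $\dot E_j/\epsilon$ is

$$-cm_jg_j^2+b(q_0)\,g_j-m_jg_j\log(x_jx_k)$$

for some function $b$. The integrals of $g_j$ and of $g_j\log x_j$ over a period vanish, because $g_j=\dot x_j$.

Let $\Lambda(y)=\log(y(1-y))$, which is symmetric about $\frac12$ and has integral $-2$ on $[0,1]$. With braces denoting fractional parts,

$$\int g_j\log x_k\,dt=m_jT^2\int_0^1\big(\tfrac12-\{y+\theta_j\}\big)\Lambda(y)\,dy=m_jT^2\Big(2\theta_j+\int_0^{\theta_j}\Lambda\Big)=-\tfrac14m_jT^2G(\theta_j).$$

Flight therefore changes $E_j$ by $2\epsilon E_j\,[G(\theta_j)-cm_jT/3]$.

*Burst of $j$.* By (7), $g_j'=1+\epsilon\tilde b(q_0)-\epsilon c\gamma^2g_j$ to first order, for some function $\tilde b$. The burst lasts $m_jT$ in fast time, and $g_j$ integrates to zero over it. The change in $E_j$ is $-2\epsilon E_j\,c\gamma^2m_jT/3$.

*Burst of $k$.* The height $x_j$ is frozen. The velocity $g_j=m_jT(\frac12-\theta_j)$ changes by $\epsilon(1-m_j)m_kT$.

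The increment of $\log T_j$ is the increment of $E_j$ divided by $2E_j$. Adding the three contributions gives

$$\Gamma_j=G(\theta_j)-\kappa m_jT+\frac{(1-m_j)m_k}{m_j}(2-4\theta_j).$$

Since $G(1-\theta)=-G(\theta)$, these are the stated formulas.

Finally, $q_0$ changes by $-3\epsilon T-\epsilon c(1-\gamma)^2Tq_0$ in flight and by $3\epsilon T$ in the two bursts. This gives $\Gamma_0$. ∎

### A.2 A volume identity

**Lemma A.1.** *Let $\omega(u)$ be the density, in the coordinates $u$, of the measure $(x_Ax_B)^\epsilon|\dot g_A|\,dx_A\,dx_B\,dg_B\,dq_0$ on $\Sigma$. Then*

$$\omega(F(u))\,|\det DF(u)|=\omega(u)\exp\int_{\rm lap}\operatorname{div}_qf\,dt,$$

*where $f$ is the active field among $f^0,f^A,f^B$.*

*Proof.* After a time change, flight has the vector field $(g,(x_Ax_B)^\epsilon f^0)$ in the variables $(x,q)$. Its divergence is $(x_Ax_B)^\epsilon\operatorname{div}f^0$. By Liouville's formula, passage between transversal sections multiplies flux by $\exp\int\operatorname{div}f^0\,dt$.

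The flux through $\Sigma$ is the stated measure. The flux through $\{x_j=\delta\}$ is $|g_j|\,dq\,dx_k$, and (8) allows us to let $\delta\to0$.

A burst is the passage from $\{h=0\}$ to itself for $(\dot h,\dot q)=(g_j,f^j)$, with $x_k$ fixed. Its flux is again $|g_j|\,dq\,dx_k$. Composing these passages proves the claim. ∎

### A.3 Proof for Proposition 4.2

On $(0,\frac1{10}]$ we have $G'=-4[2+\log(\theta(1-\theta))]>0$. Also $G(0)=0$ and $G(\frac1{10})>\frac12$. Each of the equations $2G=1-2\theta$ and $3G=1-2\theta$ therefore has exactly one root in $(0,\frac1{10})$.

Write $U=\Gamma_B-\Gamma_A$. On this interval, $U_\theta=-2-2G'<0$.

**Case $c=1$.** Divide the last three components of $F(u)-u$ by $\epsilon$. At $\epsilon=0$, the resulting equations are solved by

$$\Delta=q_0=0,\qquad 3G(\theta)=1-2\theta,\qquad \kappa T=G(\theta).$$

At this point $\partial_{q_0}\Gamma_0=-(1-\gamma)^2T\ne0$, and

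$$U_\theta\,\partial_\ell\Gamma_A-U_\ell\,\partial_\theta\Gamma_A=\kappa T(2+3G')\ne0.$$

The implicit function theorem gives a fixed point of $F$ within $O(\epsilon)$. Let $J$ be its Jacobian.

The matrix $J-I$ has entry $1+O(\epsilon)$ in position $(\theta,\Delta)$, and all its other entries are $O(\epsilon)$. Expanding the determinant gives

$$\epsilon^{-2}\det\big(J-(1+\sqrt\epsilon\,\lambda)I\big)\to\lambda^2(\lambda^2-U_\theta),$$

$$\epsilon^{-3}\det\big(J-(1+\epsilon\lambda)I\big)\to-U_\theta(\lambda-\lambda_1)(\lambda-\lambda_2),$$

where

$$\lambda_1=-\kappa T\,\frac{2+3G'}{2+2G'}\in\big(-\tfrac32\kappa T,0\big),\qquad \lambda_2=-(1-\gamma)^2T.$$

Thus $J$ has two eigenvalues $1+\epsilon\lambda_i+o(\epsilon)$, both inside the unit disc. The other two form a nonreal conjugate pair.

By Lemma A.1, (6) and (7),

$$\log|\det J|=-\epsilon\,[\,3+(1-\gamma)^2+3\gamma^2\,]\,T+O(\epsilon^2)=\epsilon(\lambda_2-9\kappa T)+O(\epsilon^2).$$

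The conjugate pair therefore has squared modulus $\exp(-\epsilon(9\kappa T+\lambda_1)+o(\epsilon))<1$. Take $K$ to be a small ball around the fixed point, in a norm for which $J$ is a contraction.

**Case $c=0$.** The fields $f^0,f^A,f^B$ are constant. The system is invariant under adding a constant to $q$, and under

$$(t,q,x)\mapsto\big(\alpha t,\ \alpha q,\ \alpha^{2/(1+2\epsilon)}x\big).$$

This scaling multiplies each $T_j$ by $\alpha$. Hence $(\theta,\Delta)$ evolves autonomously, and the increment of $\ell$ depends only on $(\theta,\Delta)$. The same scaling shows that

$$\omega=\omega_0(\theta,\Delta)e^{\nu\ell},\qquad \nu=1+\frac{4(1+\epsilon)}{1+2\epsilon}>0.$$

Since $U_\theta\ne0$, the planar map has a fixed point within $O(\epsilon)$ of the solution of $\Delta=0$, $2G(\theta)=1-2\theta$. There, $\ell$ increases by $\iota=\epsilon G(\theta)+O(\epsilon^2)>0$.

The characteristic polynomial of the planar Jacobian has discriminant $4\epsilon U_\theta+O(\epsilon^2)<0$. The full Jacobian is block triangular, and its other two diagonal entries equal one. By Lemma A.1, the planar determinant is $e^{-\nu\iota}<1$. Both eigenvalues thus lie inside the unit disc. Take $K_0$ to be a small ball in an adapted norm. ∎

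## Appendix B

### B.1 Proof for Lemma 4.3

Fix a small $\delta>0$. Constants in $O(\cdot)$ and $\asymp$ are independent of $\delta$, while $o(1)$ refers to the limit with $\delta$ fixed. For large $n$, the values $Q=\epsilon q$ on the limit laps are close to zero. Near them, $\phi'$ is smooth and $\dot q$ is bounded.

**Away from the walls.** While $x_A,x_B\in[\delta,C]$, equation (4) gives $\pi_j\to0$ and $\pi_0\to\epsilon$. The logits are $O(\log\eta)$, so all entropy terms vanish in the limit. Therefore

$$\dot q=f^0(q)+o(1),\qquad \dot x_j=-x_j\dot z_j=x_jg_j/X_j+o(1).$$

By Gronwall's inequality, the path follows the limit flight up to $o(1)$.

**A coordinate through the wall.** Suppose $x_j$ reaches $\delta$ while $x_k\asymp1$ and $g_j$ is negative and bounded away from zero. Put

$$y=\frac{\pi_0}{\pi_j},\qquad h=\frac{n^2y+2n\log y-1/y}{\eta(1+\epsilon)},\qquad \beta=\frac n{n+1}.$$

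The coordinate $h$ increases with $y$. By (4), its entry value $h_0$ satisfies $h_0\asymp y/\eta\asymp\delta^{1/\beta}$.

We follow the path until $h$ returns to $h_0$. Assume provisionally that $h$ and $q$ stay in a bounded neighborhood of the limit burst and that $x_k\asymp1$. The estimates below close this bootstrap. In this region $1/(C\eta)\le y\le C\eta$, and all logits are $O(\log\eta)$.

The identity $(n+1)z_0=\log y-z_k$ gives

$$\frac{\pi_k}{\pi_0}\asymp\eta^{-\beta}y^{\beta-1}\le C\eta^{1-2\beta}=o(1),\qquad \frac{\pi_k}{\pi_j}\asymp(y/\eta)^\beta=O(\delta).\tag{9}$$

Let $\tilde g_j=g_j-(\tau/\epsilon)(z_0-z_j)=g_j+o(1)$, and define $\tilde g_k$ likewise. Up to the allowed error, (3) gives

$$\frac{\dot y}y=\eta\epsilon\big[(n+1)\pi_0\pi_j\tilde g_j+\pi_j\pi_k(\tilde g_j-\tilde g_k)+\pi_0\pi_k\tilde g_k\big].$$

We also have

$$\eta(1+\epsilon)\,y\frac{dh}{dy}=\frac{(1+ny)^2}y=\frac{(1-\pi_k)^2}{\pi_0\pi_j}.$$

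Combining these two identities with (9),

$$\dot h=g_j+O(\delta)+o(1).\tag{10}$$

Next, $|h|\le C\max(y,1/y)/\eta$. Using (9) again,

$$|\dot z_k|\le C\eta\pi_k+o(1),\qquad \eta\pi_k\le C\eta^{1-\beta}\min(y^{\beta-1},y^\beta)\le C|h|^{\beta-1}.\tag{11}$$

**The passage.** By (10), $h$ crosses $[-h_0,h_0]$ monotonically in time $O(h_0)$. Over this crossing, $q$ changes by $O(h_0)$. By (11), $z_k$ changes by $O(h_0^\beta)+o(1)=O(\delta)+o(1)$.

While $h\le-h_0$, we have $y\le C/(\eta h_0)$. Thus $\pi_j=1-o(1)$, and (11) gives $\dot z_k=o(1)$ because $\beta>\frac12$. So $(h,q)$ follows the limit burst up to $O(\delta)+o(1)$. It returns transversally and crosses $[-h_0,h_0]$ upward, with the same estimates as before.

At the exit, $y$ has its entry value and $x_k$ has changed by $O(\delta)+o(1)$. Hence $x_j=\delta(1+O(\delta)+o(1))$. The exit state is within $O(\delta)+o(1)$ of that of the limit system.

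By (8), the limit passage maps from $\{x_j=\delta\}$ are Lipschitz uniformly in $\delta$. The error over a lap is therefore $O(\delta)+o(1)$. Letting $\delta\to0$ proves statements 1 and 2.

**The integrals.** Now keep $\delta$ fixed. The flights give $\int\pi_0\ge1/C$. During them, $\dot z_0=-(\dot z_A+\dot z_B)/n$ is bounded.

During a passage, $(n+1)z_0=\log y-z_k$, and $z_k$ has bounded variation. On each crossing of $[-h_0,h_0]$, the function $\log y$ is monotone with range $O(\log\eta)$. When $h\le-h_0$, we have $|\dot y/y|\le C\eta y|\dot h|\le C$. This proves statement 3. ∎

### B.2 Proof for Lemma 4.4

We work until the lap ends or the spread reaches $\eta^{-3}$. The vector field (3) has Lipschitz constant $O(\eta)$ in the relevant region. The averaged path thus solves the symmetric equations with error $O(\eta\,\mathrm{sp})\le1/\eta$, and Lemma 4.3 applies to this part of the lap.

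For large $n$ and $N$ we have $M\in[\frac12,2]$. Moreover,

$$\dot V=\langle\pi,\dot Q\rangle+\|\dot z\|^2/\eta\ge-C.$$

Since $V$ is bounded, $\int|\dot V|\le C$, and hence $\int|\dot M|\le C$.

Fix two background actions and let $\xi=Q_i-Q_{i'}$ and $\zeta=z_i-z_{i'}$. Equation (3) gives exactly

$$\dot\xi=-b\xi-M(\pi_i-\pi_{i'}),\qquad \dot\zeta=(e^\zeta-1)\dot z_{i'}+\eta\pi_i(\xi-\tau\zeta),$$

with $0\le b(t)\le C$. Up to errors of size $O(\eta\,\mathrm{sp})(|\xi|+|\zeta|)$, these read

$$\dot\xi=-b\xi-M\pi_0\zeta,\qquad \dot\zeta=\dot z_0\zeta+\eta\pi_0(\xi-\tau\zeta).$$

Set $\sigma=\frac12\min(\eta\tau,1/\tau)\le\frac12\sqrt\eta$, and define

$$W_0=\eta\xi^2+M\zeta^2,\qquad W=W_0-\sigma\xi\zeta\in\big[\tfrac12W_0,\tfrac32W_0\big].$$

The terms of $\dot W$ that contain $\pi_0$ are

$$\pi_0\big[-2M\eta\tau\zeta^2+\sigma M\zeta^2-\sigma\eta\xi^2+\sigma\eta\tau\xi\zeta\big].$$

We have $\sigma\le\frac12\eta\tau$ and $\sigma\eta\tau|\xi\zeta|\le\frac12\sigma\eta\xi^2+\frac14\eta\tau\zeta^2$. So these terms are at most $-\frac13\sigma\pi_0W$. All other terms are at most $C(1+|\dot z_0|+|\dot M|)W$.

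Integrate, and use $\int|\dot z_0|\le C\log\eta$. For a constant $C_1$ independent of $N$,

$$\mathrm{sp}(t)\le\eta^{C_1}\exp\Big(-\frac\sigma6\int_0^t\pi_0\Big)\mathrm{sp}(0).$$

If $N>C_1+3$, the spread never reaches $\eta^{-3}$. At the end of the lap, $\int\pi_0\ge1/C$. Since $\sigma\ge\frac N2\log\eta$, the factor multiplying $\mathrm{sp}(0)$ is at most $1/\eta$ once $N$ is large. ∎

### B.3 Proof for Theorem 3.2

Take $K$ from Proposition 4.2(1). For $C$ large, Lemma 4.3 shows that the symmetric flow returns $K$ into its interior. Every lap contains times with $\pi_A>0.9$ and with $\pi_B>0.9$. Iterating gives a bounded collapsing trajectory.

On $K$, the normalized $Q$ is near zero and $\tau\|z\|=O(\tau\log\eta)$. The initial point therefore lies in $\mathcal B_C$, after enlarging $C$. This proves part 1.

For part 2, let $S$ be the set of states whose average lies in $K$ and whose spread is at most $\eta^{-N}$. It is a compact subset of the hyperplane $\{g_A=0\}$, and the flow is transversal to this hyperplane on $S$. By Lemmas 4.3 and 4.4, one lap maps $S$ into a compact subset $S'$ of its relative interior.

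Choose a small open neighborhood $O$ of $S'$ in the full space. Every point of its closure is a short flow time from $S$, so it reaches $S'$ after one lap. All trajectories from $O$ are thus bounded and collapse.

The discrete algorithm approximates these laps uniformly as its steps tend to zero. For small enough steps it passes through both bursts and returns to $O$, and the argument repeats. ∎

### B.4 Proof for Theorem 3.1

Fix $\eta$ and $\tau$. Here $\dot Q=\mu-\pi$, so $\gamma$ plays no role, and adding a constant to $Q$ has no effect.

Consider a state whose average lies on $\Sigma$, with $(\theta,\Delta)\in K_0$ and $\ell$ large. Subtract $Q_0$ from all values and apply (2) with $\alpha=e^{-\ell}$. By (4), the rescaled average lies in $K$. The new parameters are

$$\hat\eta=\eta e^{2\ell},\qquad \hat\tau=\tau e^{-\ell}.$$

As $\ell\to\infty$, both $\hat\eta$ and $\min(\hat\eta\hat\tau,1/\hat\tau)/\log\hat\eta$ tend to infinity. Hence Lemmas 4.3 and 4.4 apply for all $\ell\ge\ell_0$, provided the rescaled spread is at most $\hat\eta^{-N}$.

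By Proposition 4.2(2), a lap then returns $(\theta,\Delta)$ to $K_0$. It increases $\ell$ by an amount in a fixed interval $[\iota_1,\iota_2]\subset(0,\infty)$.

The lap divides the spread by at least $\hat\eta$, and the next rescaling does not increase it. The threshold $\hat\eta^{-N}$ shrinks by a factor of at most $e^{2N\iota_2}$. For large $\ell_0$, all the hypotheses therefore hold again.

By induction there are infinitely many laps, and $\ell\to\infty$. Each lap contains both bursts and a value gap of order $e^\ell$. The admissible starting points have nonempty interior in a transversal hyperplane. Flowing this interior for a short time gives the required open set. ∎

## Appendix C

**Lemma C.1.** *Let $\phi$ be regular. On $\{\mathcal J^*\ge-L\}$, the entries of $\mathcal T^*Q$ lie in a compact subset of $(r_-,\infty)$ that does not depend on $\tau$. This superlevel set is compact, and is bounded uniformly in $\tau\le1$. Moreover, $\nabla\mathcal J^*(Q)=\nabla_Q\mathcal J(\pi,Q)|_{\pi=\pi_Q}$, and the only critical point of $\mathcal J^*$ is its maximizer $Q^*$.*

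*Proof.* Let $r=\mathcal T^*Q$. The flow equation for $\rho_E$ gives

$$\mathcal J^*(Q)=-\mathbb E_{\rho_E}[r-\phi(r)]+\tau\,\mathbb E_{\rho_E}\log\pi_Q.$$

The last term is nonpositive, so regularity and full support confine $r$. We also have $\|Q\|_\infty\le(\|r\|_\infty+\tau\log|\mathcal A|)/(1-\gamma)$.

The gradient identity holds because the soft maximum of $Q$ has gradient $\pi_Q$.

Let $P^\pi$ be the state-action transition matrix. The map $\mathcal T^*$ is bijective because the soft Bellman operator is a contraction, and its Jacobian $I-\gamma P^{\pi_Q}$ is invertible. In the variable $r$,

$$\mathcal J^*=\mathbb E_{\rho_E}\phi(r)-\max_\pi\mathbb E_{\rho_\pi}[r-\tau\log\pi].$$

This function is strictly concave, which proves the last claim. ∎

Below we use the formula

$$\nabla_Q\mathcal J(\pi,Q)=(I-\gamma P^\pi)^\top\big(\rho_E\,\phi'(\mathcal T^\pi Q)-\rho_\pi\big),\tag{12}$$

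and we write $\mathcal F_s=\operatorname{diag}\pi_s-\pi_s\pi_s^\top$.

### C.1 Proof for Theorem 3.4

**Fast actor.** Let $w$ be $\tau z-Q$, centered at each state. Then $\dot z_s=-\eta\mathcal D_t(s)\mathcal F_sw_s$. Define $\Phi=-\mathcal J^*(Q)+\frac12\|w\|^2$.

On $\{\Phi\le L+L^2/2+1\}$, both $Q$ and $w$ are bounded uniformly in $\tau$. All action probabilities are therefore at least $e^{-C/\tau}$, and

$$w_s^\top\mathcal F_sw_s\ge e^{-C/\tau}\|w_s\|^2.$$

We also have $\|\pi-\pi_Q\|\le\|w\|/\tau$ and

$$0\le V^{\pi_Q}-V^\pi=\tau\,\mathrm{KL}(\pi\|\pi_Q)\le2\|w\|.$$

So $\mathcal T^\pi Q$ stays in a compact subset of the domain of $\phi$. Equation (12) then gives $\|\dot Q-\nabla\mathcal J^*\|\le C\|w\|/\tau$. It follows that

$$\dot\Phi\le-\|\nabla\mathcal J^*\|^2+\frac C\tau\|w\|\big(\|\nabla\mathcal J^*\|+\|w\|\big)-\eta\tau d\,e^{-C/\tau}\|w\|^2.$$

For $\eta\ge e^{C'/\tau}$ with $C'$ large, this is at most $-\frac12\|\nabla\mathcal J^*\|^2-\|w\|^2$. The sublevel set is thus invariant. It is compact, and the last bound vanishes only at $(Q^*,0)$, so $(Q,w)\to(Q^*,0)$.

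**Slow actor.** For $\chi^2$, the function $\mathcal J(\pi,\cdot)$ is a quadratic that is strongly concave uniformly in $\pi$. By (12), its maximizer $\hat Q(z)$ solves

$$\mathcal T^\pi\hat Q=2\alpha(1-\rho_\pi/\rho_E).$$

Hence $\hat Q$ is bounded and Lipschitz in $z$, uniformly in $\tau\le1$. Put

$$\Psi(z)=\mathcal J(\pi,\hat Q),\qquad v=Q-\hat Q,\qquad Y_s=\mathcal F_s(\hat Q-\tau z)_s.$$

The envelope theorem gives $\nabla_{z_s}\Psi=-\rho_\pi(s)Y_s$, where $\rho_\pi(s)\ge(1-\gamma)p_0(s)>0$. The actor satisfies $\dot z_s=\eta\mathcal D_t(s)(Y_s+\mathcal F_sv_s)$. With positive constants independent of $\tau$,

$$\frac d{dt}\Big(\Psi+\tfrac12\|v\|^2\Big)\le-c_1\eta\|Y\|^2-c_2\|v\|^2+C\eta\|v\|\big(\|Y\|+\|v\|\big).$$

For $\eta\le\eta_1$, the last term is at most half the magnitude of the first two. Since $\Psi$ is bounded, $Q$ is bounded and $Y,v$ are square integrable.

A logit increases whenever $-\tau\log\pi(a|s)>2\|Q\|_\infty+\tau\log|\mathcal A|$. The logits sum to zero, so $\pi(a|s)\le e^{z(s,a)}$. They are therefore bounded below, and hence also above.

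The trajectory is thus precompact and Lipschitz in time, which gives $Y,v\to0$. Every limit point has $\pi=\pi_Q$ and $\nabla\mathcal J^*(Q)=0$. By Lemma C.1, $Q\to Q^*$. ∎

### C.2 Proof for Theorem 5.1

Let $\bar Q=\tau z$, $v=Q-\bar Q$ and $\lambda=\eta\tau$. Then $\pi=\pi_{\bar Q}$ and $\dot{\bar Q}=\lambda v$. Define

$$\mathcal E=\frac\lambda2\|v\|^2-\mathcal J^*(\bar Q).$$

By Lemma C.1 and the concavity of $\mathcal J(\pi,\cdot)$,

$$\dot{\mathcal E}=-\lambda^2\|v\|^2+\lambda\big\langle Q-\bar Q,\ \nabla_Q\mathcal J(\pi,Q)-\nabla_Q\mathcal J(\pi,\bar Q)\big\rangle\le-\lambda^2\|v\|^2.$$

So $v$ is bounded, and $\bar Q$ stays in a compact superlevel set of $\mathcal J^*$.

If $r_-$ is finite, we must also keep $\mathcal T^\pi Q$ away from it. Let $\varrho=\|\phi'(\mathcal T^\pi Q)\|$. By (12) and the boundedness of $Q$ and $\dot z$,

$$\frac d{dt}\mathcal J(\pi,Q)\ge c_1\varrho^2-C(1+\varrho).$$

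Since $Q$ is bounded, a very negative value of $\mathcal J$ forces some reward close to $r_-$. Then $\varrho$ is large and the derivative is positive. Hence $\mathcal J$ is bounded below, and the trajectory stays in a compact subset of the domain.

By LaSalle's invariance principle, the trajectory approaches an invariant set on which $v=0$. On that set, $\nabla\mathcal J^*(Q)=\dot Q=\dot{\bar Q}=0$. Lemma C.1 gives $Q=\bar Q=Q^*$. ∎
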